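# The Price of Bandit Feedback on a Graph Is Additive

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learner that classifies the nodes of a graph with bandit feedback is told only whether each guess is right. We determine how many mistakes this costs when the labeling has $c$ classes and cut size at most $\phi$. Let $\mathcal L$ be the optimal mistake bound for two classes with full information. General reductions give $O(c\mathcal L)$ mistakes. We prove that on every weighted graph the optimum is $\Theta(\mathcal L+c\kappa)$, where $\kappa$ is the largest number of pieces that a cut of size $\phi$ can create. If each node is shown only once, $c\kappa$ is replaced by an isoperimetric quantity, the largest value of $\sum_C\min(|C|,c)$ over partitions of cut size at most $\phi$. This second formula is tight up to constants on trees, planar graphs and all graphs excluding a fixed minor. On arbitrary graphs it is tight up to a factor $O(\log c)$ on the isoperimetric term. Each corrupted label costs $\Theta(1)$ further mistakes. On graphs with $n$ nodes, the bounds are attained in polynomial time whenever $c\ge\ln n$.

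**Keywords**—Node Classification; Bandit Feedback; Minimax Mistake Bound; Cut Size; Isoperimetry

## I. INTRODUCTION

In online node classification, a learner who knows a graph predicts the labels of its nodes one at a time. With full information, mistake bounds in terms of the cut size are well developed [17] [15] [6], and on unweighted trees they are optimal up to constants [5]. Gu and Han [13] studied the problem with $c$ classes and bandit feedback. Under a linear noise model on $d$ Laplacian eigenvectors they gave an $O(cd\sqrt T\log T)$ regret bound, and they proposed the cut size as the measure of difficulty. This leaves a basic question: on a given graph, with a given cut size, how much harder is bandit feedback than full information?

Earlier answers are multiplicative. For an arbitrary hypothesis class, bandit feedback inflates the mistake bound by $O(c\log c)$ for deterministic learners [2] [8] and by $O(c)$ for randomized ones [11]. The latter factor is necessary for some classes. For bandits whose contexts are nodes, Herbster et al. [16] obtain regret of order $\sqrt{cT\Psi\log(cn)}$, where $\Psi$ is a resistance-weighted cut size. Stochastic rewards are treated in [10]. In these bounds too, $c$ multiplies the whole complexity term.

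We show that on graphs the price is additive. Let $\mathcal L$ be the optimal full-information mistake bound for binary labelings of cut size at most $\phi$. Suppose each node is shown at most $r$ times, and define

$$D(s)=\max\Big\{\sum_{C\in\mathcal C}\min(r|C|,s)\ :\ \mathcal C\text{ is a partition of the nodes with cut size at most }\phi\Big\}.\tag{1}$$

With $K$ corrupted labels, we prove that the minimax expected number of mistakes $\mathcal M$ satisfies

$$\frac{\mathcal L+D(c)+K}{8}\ \le\ \mathcal M\ \le\ O\Big(\mathcal L+\int_0^c\frac{D(s)}{s}\,ds+K\Big)$$

on every weighted graph. The two sides agree up to a universal constant when $r\ge c$, and in particular when nodes may repeat freely. For $r=1$, the setting of [13], the integral is at most $(1+\ln c)D(c)$, and we remove the logarithm on graphs excluding a fixed minor.

Thus the number of classes does not multiply the cost of locating the boundaries between clusters. It enters only through the cost of finding their labels, which depends on how well small sets expand. Per cut edge, that cost is of order $c$ on a path, $\sqrt c$ on a square grid, and $1$ on a star.

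The proof has two parts. We first construct a random linear order in which any given labeling of small cut size has few runs, apart from a few exceptional nodes. We then give an exploration rule that pays $O(c)$ for each run but only $O(1)$ for each update of a full-information learner.

### A. Notation and Organization

The graph $G=(V,E)$ is undirected, with $n$ nodes and edge weights $S_{uv}>0$. For $C\subseteq V$, $\partial(C)$ is the weight of the edges leaving $C$. The cut size of a partition is the weight of the edges joining different parts. The cut size $\Phi(y)$ of a labeling $y:V\to[c]=\{1,\dots,c\}$ is that of its partition into classes. We put $\infty\cdot0=0$. Implied constants are universal unless stated otherwise.

Section II constructs the order and Section III gives the learner. Section IV proves the minimax theorem and evaluates it on several graphs. Section V lists what remains open.

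## II. ORDERING THE NODES OF A GRAPH

### A. Problem Setting and the Isoperimetric Profile

Fix $c\ge2$, a cut budget $\phi>0$, a visit limit $r\in\{1,2,\dots,\infty\}$ and an integer $0\le K\le rn$. Before play, the adversary fixes a labeling $y$ with $\Phi(y)\le\phi$. The game lasts any finite number of rounds, and round $t$ proceeds as follows.

1. Knowing the past, the adversary chooses a node $v_t$ that has been shown fewer than $r$ times, and a label $y_t$. We require $y_t=y(v_t)$ in all but at most $K$ rounds.
2. The learner sees $v_t$, draws a prediction $\hat y_t$, and is told whether $\hat y_t=y_t$.

Let $\mathcal M$ be the infimum, over randomized learners, of the worst-case expected number of mistakes. Let $\mathcal L$ be the optimal deterministic mistake bound for $c=2$ and $K=0$ with full information.

We call $r|C|$ the *volume* of $C$. The partitions in (1) may have any number of parts, and we write $\kappa$ for the largest number possible. The function $D$ is nondecreasing, and its definition gives

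$$D(as)\le aD(s)\ \ (a\ge1),\qquad D(s)\ge\min(rn,s),\qquad D(s)=\kappa s\ \ (s\le r).\tag{2}$$

Put $I=\int_0^cD(s)\,ds/s$. By (2),

$$D(c)\le I\le\big(1+\ln\max(1,c/r)\big)D(c).\tag{3}$$

If $rn\le c$, the whole game has at most $rn=D(c)$ rounds. In Sections II and III we therefore assume $rn>c$, so that $c\le D(c)$.

Given a linear order $\prec$ on $V$, a *run* of a labeling is a maximal interval on which it is constant. Define

$$\operatorname{cost}(\prec,y)=\min_{z:V\to[c]}\Big(r\,\big|\{v:z(v)\ne y(v)\}\big|+c\cdot\operatorname{runs}(z)\Big).\tag{4}$$

We seek a random order, independent of $y$, with small expected cost.

### B. Algorithm

Call a pseudometric $\delta:V\times V\to[0,1]$ *admissible* if $\sum_{uv\in E}S_{uv}\delta(u,v)\le\phi$. The admissible pseudometrics form a polytope. It contains $\delta_y(u,v)=\mathbf 1[y(u)\ne y(v)]$ whenever $\Phi(y)\le\phi$.

A *plan* is a list of distinct centers $u_1,\dots,u_m$ together with a map $\pi$ from $V$ to the centers that fixes each center. It defines an order, in which the groups $\pi^{-1}(u_1),\dots,\pi^{-1}(u_m)$ appear one after another. It also defines the affine function

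$$f(\delta)=r\sum_{v:\pi(v)\ne v}\delta(v,\pi(v))+c+c\sum_{i<m}\delta(u_i,u_{i+1}).$$

Taking $z=y\circ\pi$ in (4) gives

$$\operatorname{cost}(\prec,y)\le f(\delta_y).\tag{5}$$

For a given $\delta$, let $\rho(v)\in[0,1]$ be the least radius of a closed ball around $v$ with volume at least $c$. The function $\rho$ is 1-Lipschitz with respect to $\delta$.

---
**Algorithm 1** Isoperimetric Ordering

**Input:** $G,\phi,c,r$

**For** $j=1$ to $J=n^4$:

1. Let $\delta_j$ be the Euclidean projection of $\frac1{cn^2}\sum_{i<j}\nabla f_i$ onto the admissible polytope.
2. Let $\delta$ be the shortest-path distance in $G$ with edge lengths $\delta_j$, truncated at 1. Compute $\rho$ from $\delta$.
3. Scan the nodes $v$ by nondecreasing $\rho$. If an existing center $u$ has $\delta(u,v)<4\rho(v)$, set $\pi(v)=u$. Otherwise make $v$ a center.
4. List the centers in depth-first order of their minimum spanning tree under $\delta$. Let $f_j$ be the function of the resulting plan.

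**Output:** the order of one of the $J$ plans, chosen uniformly at random.

---

The algorithm runs in time polynomial in $c$ and the size of $G$. If $r\ge c$, then $\rho=0$ and every node is a center. Hence the coefficient $r$ appears in $f_j$ only when $r<c$.

Linearizing a graph for prediction goes back to [15] [6], where the order comes from a spanning tree. Our passage from distances to cuts follows Räcke [23]. Minimizing $f$ is a rent-or-buy problem [18], and the radii are in the style of [22]. The analysis uses reverse greedy deletion [7] and moats [12]. The new point is that the optimum is controlled by the profile $D$, with no dependence on $n$.

### C. Theoretical Analysis

**Theorem 1 (Cost of the Order)** *For every $y$ with $\Phi(y)\le\phi$, Algorithm 1 satisfies $\mathbb E\operatorname{cost}(\prec,y)=O(I)$. If $G$ excludes a fixed minor, the bound is $O(D(c))$, with a constant depending only on that minor.*

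We first extend (1) to families of sets that exceed the budget.

**Lemma 1** *For disjoint sets $C_1,\dots,C_q\subseteq V$ and $s>0$,*
$$\sum_i\min(r|C_i|,s)\le\Big(1+\frac2\phi\sum_i\partial(C_i)\Big)D(s).$$

*Proof.* Collect the sets into batches, closing a batch as soon as its total boundary exceeds $\phi$. At most $\sum_i\partial(C_i)/\phi$ batches are closed.

Sets with total boundary at most $\phi$, together with the complement of their union, form a partition of cut size at most $\phi$. They therefore contribute at most $D(s)$. This applies to the final open batch and to each closed batch without its last set. Each such last set contributes at most $\min(rn,s)\le D(s)$. ∎

For the next three lemmas, fix an iteration of Algorithm 1 and its pseudometric $\delta$. By the triangle inequality, $\delta\ge\delta_j$, with equality on edges. Hence $\delta$ is admissible. Put $P=r\sum_v\rho(v)$.

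**Lemma 2** *Let $g_1,\dots,g_q:V\to[0,1]$ be $\lambda$-Lipschitz functions whose supports are disjoint and each have volume at most $s$. Then $r\sum_i\sum_vg_i(v)\le(1+4\lambda)D(s)$.*

*Proof.* Draw $\theta$ uniformly from $(0,1)$ and let $C_i=\{v:g_i(v)>\theta\}$. The left side equals $\mathbb E\sum_i\min(r|C_i|,s)$. At most two of the functions are nonzero on the ends of any edge, so

$$\mathbb E\sum_i\partial(C_i)=\sum_{uv\in E}S_{uv}\sum_i|g_i(u)-g_i(v)|\le2\lambda\phi.$$

Now apply Lemma 1. ∎

**Lemma 3** *We have $P\le1152\,I$. If $G$ excludes a fixed minor, then $P=O(D(c))$, with a constant depending only on that minor.*

*Proof.* We may assume $P>0$, so $r<c$. For $R\subseteq V$, with the convention $\delta(v,\emptyset)=1$, put

$$F=r\sum_v\delta(v,R),\qquad Z=\sum_{u\in R}\rho(u).$$

If $R\ne\emptyset$, assign each node to a nearest member of $R$, and let $V_u$ be the set assigned to $u$. Since $\rho$ is 1-Lipschitz,

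$$P-F\ \le\ \sum_{u\in R}r|V_u|\rho(u)\ \le\ P+F.\tag{6}$$

The nodes at distance less than $\rho(u)$ from $u$ have volume less than $c$. Therefore $r|V_u|\rho(u)\le c\rho(u)+r\sum_{v\in V_u}\delta(v,u)$. Summing over $u$ and using (6) gives

$$P\le cZ+2F.\tag{7}$$

Start from $R=V$, where $F=0$. We delete members of $R$ one at a time until $F\ge P/4$. This happens at the latest when $R=\emptyset$, since then $F=rn\ge P$.

Consider a step at which $F<P/4$. By (7), $Z>P/(2c)$, so $s=4P/Z$ is less than $8c$. Call $u\in R$ *light* if $r|V_u|\le s$. By (6), the remaining members have total radius at most $2P/s=Z/2$. So the light members have total radius at least $Z/2$.

Deleting $u$ increases $F$ by $r\sum_vg_u(v)$, where

$$g_u(v)=\delta(v,R\setminus\{u\})-\delta(v,R).$$

This function takes values in $[0,1]$, is 2-Lipschitz, and vanishes outside $V_u$. By Lemma 2, the increases for the light members sum to at most $9D(s)$. Hence some light $u$ with $\rho(u)>0$ has increase at most $18D(s)\rho(u)/Z$. We delete this $u$.

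Let $Z_0>\dots>Z_m$ be the values of $Z$ just before the successive deletions. The last deletion increases $F$ by at most $18D(8c)$. The function $x\mapsto D(4P/x)/x$ is nonincreasing, so

$$\frac P4\le18\sum_{i<m}\frac{D(4P/Z_i)}{Z_i}(Z_i-Z_{i+1})+18D(8c)\le18\int_{Z_m}^{Z_0}\frac{D(4P/x)}{x}\,dx+18D(8c).$$

The substitution $s=4P/x$ bounds the integral by $\int_0^{8c}D(s)\,ds/s$. By (2) and (3), this integral and $D(8c)$ are both at most $8I$. The first claim follows.

For the second claim we use the padded decomposition theorem [19] [1]. For each excluded minor there is a $\beta\ge1$ such that, for any nonnegative edge lengths and any $\Delta>0$, there is a random partition of $V$ with two properties in the shortest-path distance of $G$:

- every part has diameter at most $\Delta$;
- for each $v$, with probability at least $1/2$, the ball of radius $\Delta/\beta$ around $v$ lies in one part.

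For each integer $i\le0$, let $U_i=\{v:2^i\le\rho(v)<2^{i+1}\}$. Draw such a partition with $\Delta=2^{i-1}$ and keep the parts that meet $U_i$. A kept part $C$ has volume less than $c$, and $2^{i-1}\le\rho<2^{i+2}$ on $C$. So the kept parts whose indices $i$ lie in one residue class modulo 3 are disjoint.

Apply Lemma 2 in each residue class to the functions $g_C(v)=\delta(v,V\setminus C)$. This gives $r\sum_C\sum_vg_C(v)\le15D(c)$. For $v\in U_i$, padding gives $\mathbb E\sum_Cg_C(v)\ge2^{i-2}/\beta\ge\rho(v)/(8\beta)$. Thus $P\le120\beta D(c)$. ∎

**Lemma 4** *The plan built in steps 3 and 4 satisfies $f_j(\delta)\le4P+44D(c)$.*

*Proof.* By step 3, the first sum in $f_j(\delta)$ is at most $4P$. Let $R$ be the set of centers and $\tau$ the length of their minimum spanning tree. The depth-first list has length at most $2\tau$, so it suffices to prove $c+2c\tau\le44D(c)$.

Draw $\theta$ uniformly from $(0,1)$ and join two centers if their distance is at most $\theta$. Let $q(\theta)$ be the number of components. Kruskal's algorithm shows that $\mathbb Eq(\theta)=1+\tau$. For each component $Q$, let $C_Q=\{v:\delta(v,Q)\le\theta/2\}$. These sets are disjoint.

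Consider an edge $uv$. If some $C_Q$ contains $u$ but not $v$, then

$$\delta(u,R)\le\theta/2<\delta(u,R)+\delta(u,v).$$

Indeed, for larger $\theta$ both ends lie within $\theta/2$ of the center nearest to $u$. This event has probability at most $2\delta(u,v)$. Counting both ends of each edge gives $\mathbb E\sum_Q\partial(C_Q)\le4\phi$.

The set $C_Q$ has volume at least $c$ unless $\theta<2\rho(u)$ for every $u\in Q$. Lemma 1 therefore gives

$$c(1+\tau)\le9D(c)+2c\sum_{u\in R}\rho(u).$$

By step 3, distinct centers satisfy $\delta(u,u')\ge4\max(\rho(u),\rho(u'))$. Root the tree and charge each other center to its parent edge. This yields $\sum_{u\in R}\rho(u)\le1+\tau/4$. Hence $c+c\tau/2\le9D(c)+2c\le11D(c)$, which proves the lemma. ∎

*Proof of Theorem 1.* Step 1 is online gradient ascent with lazy projections and step size $\eta=1/(cn^2)$. Its regret bound [24] states that, for every admissible $\delta^*$,

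$$\sum_j\big(f_j(\delta^*)-f_j(\delta_j)\big)\le\frac{\|\delta^*\|^2}{2\eta}+\eta J\max_j\|\nabla f_j\|^2.$$

Since $\|\delta^*\|\le n$ and $\|\nabla f_j\|\le cn$, the right side is at most $2cJ$. The coefficients of $f_j$ are nonnegative, so Lemmas 3 and 4 also bound $f_j(\delta_j)$. Take $\delta^*=\delta_y$, divide by $J$, and use (5) and $c\le D(c)\le I$. ∎

## III. ONLINE LEARNING ON AN ORDERED GRAPH WITH BANDIT FEEDBACK

### A. Algorithm

Fix an order $\prec$. Given a sequence $h$ of labeled nodes, sort it by $\prec$, breaking ties by arrival time. For a newly arrived node $v$, let $\operatorname{left}(h,v)$ and $\operatorname{right}(h,v)$ be the labels adjacent to the position where $v$ would be inserted. A missing neighbor counts as label 1. We call these the *neighbor labels*.

The learner consults an *advisor*, which on each node either names a label or abstains. The advisor is *corrected* when its label is rejected, or when it has abstained and the learner finds the true label.

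---
**Algorithm 2** Neighbor-Guided Exploration

**Input:** an order $\prec$ and an advisor

**Initialize:** $H$ is the empty sequence.

**For** $t=1,2,\dots$, receive $v_t$:

1. If the advisor names a label, predict it. If it is wrong, correct the advisor.
2. If the advisor abstains, predict according to one of three options, each with probability $1/3$: $\operatorname{left}(H,v_t)$, $\operatorname{right}(H,v_t)$, or a uniformly random label.
   - If the prediction is right, correct the advisor.
   - If it is right and the third option was used, also append $(v_t,\hat y_t)$ to $H$.

---

Only uniform guesses enter $H$. This makes $H$ an unbiased sample of the rounds with abstention, which keeps the cost of an exceptional node independent of $c$.

We use two advisors. Each holds weighted voters of initial total weight 1. It names a label supported by at least half of the weight, and abstains if there is none. A correction *penalizes* every voter whose vote in that round is now known to be wrong.

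**The copying advisor.** Let $\mathcal A$ be an optimal deterministic full-information learner for $c$-class labelings of cut size at most $\phi$. A voter is a sequence $h$ of labeled nodes, and it votes as $\mathcal A$ predicts after seeing $h$ (arbitrarily if $h$ fits no such labeling). The first voter is the empty sequence. A penalized voter of weight $w$ keeps weight $w/8$ and creates a child $h+(v_t,b)$ for each label $b$. The child has weight $w/8$ if $b$ is a neighbor label of $v_t$ in $h$, and weight $w/(8c)$ otherwise.

**The chain advisor.** The voters are all labelings $V\to[c]$, weighted by a Markov chain along $\prec$. The first label is uniform. Each later label is redrawn uniformly with probability $1/n$ and is otherwise copied from its predecessor. A penalized voter's weight is halved. The forward–backward recursion computes the votes in $O(nc)$ arithmetic operations per round.

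Splitting weighted copies of a learner is due to Auer and Long [2], and the weight argument is that of [21]. The one-versus-all learner of [3] guesses uniformly whenever it has no candidate, so a correction can cost it order $c$ mistakes. Short candidate lists are used for bandit PAC learning in [14]. Here the lists have length two and come from the order.

### B. Theoretical Analysis

**Theorem 2 (Mistake Bound on an Order)** *Let $\gamma=\operatorname{cost}(\prec,y)$. The expected number of mistakes of Algorithm 2 is $O(\mathcal L+\gamma+K)$ with the copying advisor, and $O\big((1+\frac{\ln n}{c})\gamma+K\big)$ with the chain advisor.*

Let $z$ attain the minimum in (4), and let $k$ be its number of runs. Call round $t$ *good* if $y_t=y(v_t)=z(v_t)$, and *bad* otherwise. The number of bad rounds is at most $B=r|\{v:z(v)\ne y(v)\}|+K$. Note that $B+ck=\gamma+K$.

We need two facts about runs in a sorted sequence of examples.

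- **(R1)** An insertion never decreases the number of runs. It increases that number if the new label is not a neighbor label.
- **(R2)** A sequence of examples $(v_t,y_t)$, of which $b$ come from bad rounds, has at most $k+2b$ runs.

The first is immediate. For the second, the good examples agree with $z$ and so have at most $k$ runs, and each further insertion adds at most two.

**Lemma 5** *If the advisor is always corrected at most $N$ times, then Algorithm 2 makes at most $3N+3ck+2B$ mistakes in expectation.*

*Proof.* Let $N_1$ and $N_2$ count the corrections in steps 1 and 2. Step 1 makes exactly $N_1$ mistakes. Call a round with abstention *covered* if $y_t$ is a neighbor label of $v_t$ in $H$, and *uncovered* otherwise. All probabilities below are conditional on the past and on $(v_t,y_t)$.

A covered round produces a correction with probability at least $1/3$. So the expected number of covered rounds is at most $3\mathbb EN_2$.

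Every round with abstention is appended to $H$ with probability exactly $1/(3c)$. The expected number of bad examples in the final $H$ is therefore at most $B/(3c)$. By (R1) and (R2), the expected number of uncovered rounds that are appended is at most $k+2B/(3c)$. Multiplying by $3c$, the expected number of uncovered rounds is at most $3ck+2B$. Adding the three counts proves the lemma. ∎

Let $\mathcal L_c$ be the mistake bound of $\mathcal A$, so that $\mathcal L_2=\mathcal L$. By [20] [9], $\mathcal L_c$ is the largest depth of a *shattered tree*. This is a complete binary tree with a node of $G$ at each internal vertex and distinct labels on the two outgoing edges, such that every branch agrees with some labeling of cut size at most $\phi$.

**Lemma 6** $\mathcal L_c\le4\mathcal L$.

*Proof.* Take a shattered tree of depth $\mathcal L_c$. Independently draw a uniform branch and a uniform map $\chi:[c]\to\{1,2\}$. Present the branch to an optimal binary learner, applying $\chi$ to each label. Merging classes cannot increase the cut size, so the learner makes at most $\mathcal L$ mistakes.

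At each step, $\chi$ separates the two possible labels with probability $1/2$. When it does, the learner errs with conditional probability $1/2$. Thus $\mathcal L\ge\mathcal L_c/4$. ∎

*Proof of Theorem 2.* For both advisors, a correction penalizes at least half of the total weight. A penalized voter, together with any new children, retains at most half of its weight. After $N$ corrections the total weight is therefore at most $(3/4)^N$.

For the copying advisor, follow one line of descent from the empty sequence. When the current voter is penalized in a bad round, stay with it. When it is penalized in a good round, move to the child with label $y_t$.

The resulting sequence agrees with $y$, and $\mathcal A$ errs on each of its examples. So there are at most $4\mathcal L$ moves. By (R1) and (R2), at most $k$ of them use a label that is not a neighbor label. Hence

$$(3/4)^N\ge8^{-4\mathcal L-B}c^{-k},$$

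which gives $N=O(\mathcal L+B+k\ln c)$.

For the chain advisor, the voter $z$ starts with weight at least $e^{-1}(nc)^{-k}$ and is penalized only in bad rounds. Hence $N=O(B+k\ln(nc))$. Both claims now follow from Lemma 5. ∎

## IV. OPTIMAL MISTAKE BOUNDS

### A. The Minimax Theorem

**Theorem 3 (Price of Bandit Feedback)** *For every weighted graph and all $c,\phi,r,K$ as in Section II-A,*

$$\tfrac18\big(\mathcal L+D(c)+K\big)\ \le\ \mathcal M\ \le\ O(\mathcal L+I+K).$$

*Moreover:*

1. *If $r\ge c$, then $\mathcal M=\Theta(\mathcal L+c\kappa+K)$.*
2. *For every $r$, $\mathcal M=O(\mathcal L+D(c)\log c+K)$.*
3. *If $G$ excludes a fixed minor, then $\mathcal M=\Theta(\mathcal L+D(c)+K)$ for every $r$, with constants depending only on that minor.*
4. *A polynomial-time learner makes $O\big((1+\frac{\ln n}{c})I+K\big)$ mistakes in expectation. When $c\ge\ln n$, it attains all the upper bounds above.*

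*Proof.* Run Algorithm 2 on the output of Algorithm 1. The labeling is fixed before the order is drawn, so we may average Theorem 2 over the order and apply Theorem 1. Together with (2) and (3), this gives all the upper bounds.

For the lower bound we give three randomized adversaries. Each draws its labeling before play.

First, take a shattered tree of depth $\mathcal L$ on two labels. Draw a uniform branch, fix a labeling that agrees with it, and present the branch. The nodes on a branch are distinct, and each label is a fair coin given the past. Hence $\mathcal M\ge\mathcal L/2$.

Second, take a partition attaining $D(c)$ and give its parts independent uniform labels. The cut size is at most $\phi$. For each part $C$ in turn, show its nodes for $m=\min(r|C|,c)$ rounds. The first $i$ guesses in $C$ are all wrong with probability at least $1-i/c$. The expected number of mistakes in $C$ is thus at least

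$$\sum_{i=1}^m\Big(1-\frac ic\Big)\ge m\,\frac{c-1}{2c}\ge\frac m4.$$

Hence $\mathcal M\ge D(c)/4$.

Third, let $y$ be constant and play $K$ rounds with independent uniform labels $y_t$. This gives $\mathcal M\ge K/2$. The three bounds together give $\mathcal L+D(c)+K\le8\mathcal M$. ∎

The learner does not use $K$. If running time is ignored, it does not need $\phi$ either. Write its bound as $b(\phi)+aK$. In phase $j=0,1,\dots$, run a fresh copy with the largest relevant budget satisfying $b\le2^j$, skipping the phase if there is none, until it makes $2^{j+3}$ mistakes. Once $2^j\ge b(\Phi(y))+aK$, Markov's inequality shows that each phase ends with probability at most $1/4$. The expected total is $O(b(\Phi(y))+aK)$.

### B. Examples and Discussion

Throughout this subsection $r=1$ and $K=0$. The first three graphs have unit weights.

**Paths.** For an integer $1\le\phi<n$, we have $\mathcal L=\Theta(\phi\log(2n/\phi))$ [5]. A cut of size $\phi$ creates at most $\phi+1$ parts, and nearly equal intervals show that $D(c)=\Theta(\min(n,c\phi))$. Thus

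$$\mathcal M=\Theta\big(\phi\log(2n/\phi)+\min(n,c\phi)\big).$$

Bandit feedback costs only a constant factor for up to $\log(2n/\phi)$ classes.

**Grids.** Consider a cubic grid of fixed dimension $p$, with $c\le n$ and $\phi\le nc^{-1/p}$. Constants here may depend on $p$. Every set with $|C|\le n/2$ has $\partial(C)=\Omega(|C|^{1-1/p})$ [4]. Since $\min(|C|,s)\le s^{1/p}|C|^{1-1/p}$, we get $D(s)\le s+O(\phi s^{1/p})$. Cutting out disjoint cubes of side $\lfloor c^{1/p}\rfloor$ matches this bound at $s=c$. So $I=\Theta(D(c))$, and

$$\mathcal M=\Theta\big(\mathcal L+c+\phi\,c^{1/p}\big).$$

The dimension of the grid sets the exponent of the number of classes.

**Stars.** Let $\phi$ be an integer and take a star with at least $c\phi$ leaves. All but at most $\phi$ nodes share the label of the center, so $\mathcal L\le2\phi+1$ and $D(c)=\Theta(c+\phi)$. Hence $\mathcal M=\Theta(c+\phi)$.

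A deterministic learner, such as that of [13], can be forced to make $c\phi$ mistakes. Reject its predictions on $c\phi$ leaves. Some label $a$ was predicted at most $\phi$ times. Give those leaves another label and give every other node the label $a$. This labeling is consistent with the feedback and has cut size at most $\phi$. Randomization is therefore necessary for Theorem 3.

**A spectral bound.** Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of the Laplacian $\mathbf L$ of any weighted graph, and suppose $\sigma_{d+1}>0$. For disjoint sets $C$ and $\mathbf x=\sum_Ca_C\mathbf 1_C$, we have $\mathbf x^\top\mathbf L\mathbf x\le2\sum_Ca_C^2\,\partial(C)$. By the Courant–Fischer theorem, at most $d$ parts of a partition can satisfy $\partial(C)<\sigma_{d+1}|C|/2$. The other parts have total size at most $4\phi/\sigma_{d+1}$. So $D(s)\le ds+4\phi/\sigma_{d+1}$, and

$$\mathcal M=O\Big(\mathcal L+cd+\frac{\phi\log c}{\sigma_{d+1}}\Big)$$

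for all such $d$ at once. This bound and the regret bound of [13] use different benchmarks. Ours counts all mistakes, needs no noise model, and does not involve the horizon.

## V. CONCLUSIONS

On every weighted graph, bandit feedback adds a term of order $c\kappa$ to the full-information mistake bound when nodes may repeat. When visits are limited, the added term is governed by the isoperimetric profile up to volume $c$.

Three questions remain open. For single visits on arbitrary graphs, we do not know whether the factor $\log c$ can be removed. For $c$ much smaller than $\ln n$, our optimal learner may take exponential time. Finally, the coefficient of $K$ is a constant greater than one, so the theorem does not determine the minimax regret.
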